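\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ret}{\mathrm{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\res}{\widetilde{\mathcal{I}}_h^H}
\newcommand{\pro}{\widetilde{\mathcal{I}}_H^h}
\newcommand{\CI}{C_{\mathcal{I}}}
\newcommand{\CR}{C_{\mathrm{R}}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\title{RMAR1: A Short Proof of the Worst-Case Complexity Bound\\
for Riemannian Multilevel Adaptive Regularization}
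\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\varepsilon^{-2})$ iteration
bound for RMAR1, the Riemannian multilevel adaptive regularization method of
Porcelli, Riccietti and Sutti, with the original assumptions and constants. A
fine step is a degenerate coarse step, so one estimate serves for both. The
bound itself, evaluated at the current iterate, then drops by at least one per
iteration. The original formula contains two misprints; we correct them and
show that both corrections are necessary. Furthermore, when each rejection at
least doubles the regularization parameter, we show that the known bound on the
number of successful iterations already bounds the total number of iterations.
\end{abstract}

\section{Introduction}

Large optimization problems often come with cheaper, coarser versions of
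themselves, which multilevel methods use to compute steps for the original
problem \cite{Nas00,GST08}. On Riemannian manifolds, this idea was combined
with line searches by Sutti and Vandereycken \cite{SV21} and by Elshiaty et
al.\ \cite{EPP26}. Porcelli, Riccietti and Sutti \cite{PRS26} recently combined
it with adaptive regularization. Their method, RMAR1, addresses the problem
\[
    \min_{x^h\in\cM^h} f^h(x^h)
\]
on a \emph{fine manifold} $\cM^h$ with the help of a function $f^H$ on a
\emph{coarse manifold} $\cM^H$. Their main result \cite[Thm.~4.2]{PRS26} is an
explicit bound, of order $\varepsilon^{-2}$, on the number of iterations needed
to bring the gradient norm down to $\varepsilon$. In this work, we give a
simpler proof of that result.

The original proof adapts the Euclidean multilevel analysis of Calandra et al.\
\cite{CGRV21}, which builds on the one-level theory of Birgin et al.\
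\cite{BGM17}; see \cite{ABBC21} for a one-level theory on manifolds. It has
four stages. It bounds the regularization parameter. It bounds the step length
from below, passing through the gradient of the fine pullback at the trial
step. It sums the decreases over the successful iterations. Finally, it counts
the unsuccessful iterations in terms of the successful ones. Each of the first
three stages treats fine and coarse steps separately.

To our knowledge, the shortest earlier treatment of a regularized coarse step
is that of Marini, Porcelli and Riccietti \cite[Lemmas~2 and~3]{MPR26}, who
prove almost sure convergence of a stochastic Euclidean method. They read the
step-length bound directly from the coarse stopping test, and our inequality
\eqref{eq:length} is the Riemannian form of theirs. Inserting their lemmas into
\cite{PRS26} shortens the first two stages, but it leaves the parallel
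estimates for the two kinds of step and the two separate counts. We remove the
former by writing both steps in one form, and the latter by using a potential
function. The idea of a potential that decreases at every iteration, successful
or not, is taken from earlier work; see Curtis and Scheinberg
\cite[\S4]{CS20}, where a logarithm of the step size also appears. The
induction that bounds the regularization parameter is the standard one of
\cite{BGM17}.

Our contributions are the following:
\begin{itemize}
    \item We prove the complexity bound (Theorem~\ref{thm:main}) from a
    \emph{single estimate} valid for both kinds of step
    (Proposition~\ref{prop:step}), with \emph{the bound itself} as the
    potential. The whole argument takes about a page and invokes no outside
    result beyond calculus.
    \item We correct two misprints in the formula of \cite[Thm.~4.2]{PRS26}:
    the factor $c$ must be $1/c$, and $\gamma_1$ must be $\gamma_2$. An example
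    shows that the statement is false unless both changes are made.
    \item By charging rejected steps to the accepted step that follows them, we
    obtain a second bound that involves neither $\gamma_1$ nor $\gamma_2$
    (Theorem~\ref{thm:sum}). For $\gamma_3\ge2$, it is stronger than the first
    bound, even with $\gamma_1$ left in place.
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:method}
recalls the method. The proof of the complexity bound is entirely contained in
Section~\ref{sec:theory}. Section~\ref{sec:constants} presents the example and
the second bound, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Riemannian multilevel optimization}\label{sec:prelim}

Our notation follows \cite{PRS26}, except that we omit the base point from
inner products and norms. Each of the Riemannian manifolds $\cM^h$ and $\cM^H$
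carries a smooth retraction $\Ret$, so that $\Ret_x(0)=x$ and
$\D\Ret_x(0)=\mathrm{Id}$. A point restriction maps the fine iterate $x_k^h$ to
a point $x_k^H\in\cM^H$. For $\ell\in\{h,H\}$, the \emph{pullback}
$\hat f_k^\ell\coloneqq f^\ell\circ\Ret_{x_k^\ell}$ is defined on an open subset
of $\T_{x_k^\ell}\cM^\ell$ and satisfies
$\nabla\hat f_k^\ell(0)=\grad f^\ell(x_k^\ell)$. We write
$g_k\coloneqq\grad f^h(x_k^h)$.

The linear prolongation $\pro\colon\T_{x_k^H}\cM^H\to\T_{x_k^h}\cM^h$ and the
restriction $\res$ satisfy
\[
    \res=(\pro)^\ast,\qquad \|\pro\|_{\mathrm{op}}\le\CI,
\]
where $\CI$ does not depend on $k$.

\section{The RMAR1 method}\label{sec:method}

We recall \cite[Algorithm~1]{PRS26}. It takes a point $x_0^h$, a tolerance
$\varepsilon$, and parameters
\[
    \theta^H>0,\quad 0<\kappa_H<1,\quad 0<\lambda_{\min}\le\lambda_0,\quad
    0<\eta_1\le\eta_2<1,\quad 0<\gamma_2<\gamma_1<1<\gamma_3 .
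\]
It performs iterations $k=0,1,\dots$ as long as $\|g_k\|>\varepsilon$.

\subsection{Step definition}
Iteration $k$ computes a step $s_k^h$ and a predicted reduction $\pred_k$. It
uses a coarse step if
\begin{equation}\label{eq:test}
    \|\res g_k\|\ge\kappa_H\|g_k\|,
\end{equation}
and a fine step otherwise.

\paragraph{Fine step.}
Set $s_k^h=-g_k/\lambda_k$ and $\pred_k=-\ip{g_k}{s_k^h}$.

\paragraph{Coarse step.}
Let $\Ret_{x_k^H}$ map an open neighborhood $\mathcal U_k^H$ of the origin
diffeomorphically onto its image. On this image, define the coarse model
$\psi_k^H$ and its regularization $m_k^H$ by
\[
    \psi_k^H(x)=f^H(x)+\ip{\res g_k-\grad f^H(x_k^H)}{u},\qquad
    m_k^H(x)=\psi_k^H(x)+\frac{\lambda_k}{2}\|u\|^2,
\]
where $x=\Ret_{x_k^H}(u)$ and $u\in\mathcal U_k^H$. An inner solver supplies a
point $x_{k,\ast}^H=\Ret_{x_k^H}(s_{k,\ast}^H)$, with
$s_{k,\ast}^H\in\mathcal U_k^H$, such that
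\begin{equation}\label{eq:stop}
    m_k^H(x_{k,\ast}^H)<m_k^H(x_k^H),\qquad
    \|\grad m_k^H(x_{k,\ast}^H)\|\le\theta^H\|s_{k,\ast}^H\|.
\end{equation}
Set $s_k^h=\pro s_{k,\ast}^H$ and
$\pred_k=\psi_k^H(x_k^H)-\psi_k^H(x_{k,\ast}^H)$. As in \cite{PRS26}, the
iterations of the inner solver are not counted.

\subsection{Step acceptance}
Let $\rho_k\coloneqq(\hat f_k^h(0)-\hat f_k^h(s_k^h))/\pred_k$. If
$\rho_k\ge\eta_1$, the iteration is \emph{successful} and
$x_{k+1}^h=\Ret_{x_k^h}(s_k^h)$. Otherwise it is \emph{unsuccessful} and
$x_{k+1}^h=x_k^h$. The new regularization parameter is
\[
    \lambda_{k+1}=
    \begin{cases}
        \max\{\lambda_{\min},\gamma_2\lambda_k\} & \text{if }\rho_k\ge\eta_2,\\
        \max\{\lambda_{\min},\gamma_1\lambda_k\} & \text{if }\eta_1\le\rho_k<\eta_2,\\
        \gamma_3\lambda_k & \text{if }\rho_k<\eta_1.
    \end{cases}
\]

\section{Theoretical analysis of RMAR1}\label{sec:theory}

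We analyze one iteration in Section~\ref{subsec:step} and deduce the complexity
bound in Section~\ref{subsec:complexity}. The assumptions are those of
\cite{PRS26}, except that $f^H$ need not be bounded below.

\begin{assumption}\label{ass:smooth}
Both $f^h$ and $f^H$ are of class $C^1$.
\end{assumption}

\begin{assumption}\label{ass:low}
There is $\flow\in\R$ such that $f^h\ge\flow$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There are $L_h,L_H>0$ such that
\[
    \|\nabla\hat f_k^\ell(tu)-\nabla\hat f_k^\ell(0)\|\le L_\ell\,t\|u\|,
    \qquad t\in[0,1],
\]
for $(\ell,u)=(h,s_k^h)$ at every iteration, and for
$(\ell,u)=(H,s_{k,\ast}^H)$ at every coarse step.
\end{assumption}

\begin{assumption}\label{ass:ret}
There is $\CR\ge0$ such that
$\|\D\Ret_{x_k^H}(s_{k,\ast}^H)\|_{\mathrm{op}}\le\CR$ at every coarse step.
\end{assumption}

For the pairs $(\ell,u)$ of Assumption~\ref{ass:lip}, integration gives
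\begin{equation}\label{eq:taylor}
    \bigl|\hat f_k^\ell(u)-\hat f_k^\ell(0)-\ip{\nabla\hat f_k^\ell(0)}{u}\bigr|
    =\Bigl|\int_0^1\ip{\nabla\hat f_k^\ell(tu)-\nabla\hat f_k^\ell(0)}{u}\,\mathrm{d}t\Bigr|
    \le\frac{L_\ell}{2}\|u\|^2 .
\end{equation}
The constants are also those of \cite{PRS26}:\footnote{In \cite[(4.5)]{PRS26},
$M$ is listed separately for the two kinds of step. Since $\lambda_{\max}$ must
serve for the whole run, it is formed with the larger value.}
\begin{gather*}
    M\coloneqq\max\{2L_h,\;L_H+\CI^2L_h\},\qquad
    \lambda_{\max}\coloneqq\max\Bigl\{\lambda_0,\frac{\gamma_3M}{1-\eta_1}\Bigr\},\\
    c_1\coloneqq2\CI^2L_h+L_H+\lambda_{\max}+\CR\theta^H,\qquad
    c\coloneqq\frac{\eta_1}{2}
    \min\Bigl\{\frac{\lambda_{\min}\kappa_H^2}{c_1^2},\frac{1}{\lambda_{\max}}\Bigr\}
    =\frac{\eta_1\lambda_{\min}\kappa_H^2}{2c_1^2}.
\end{gather*}
The last equality holds because $\kappa_H<1$ and
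$\lambda_{\min}\le\lambda_{\max}\le c_1$. The entry $1/\lambda_{\max}$, which in
\cite{PRS26} comes from the fine steps, is thus never the smaller one. Nothing
is lost by treating a fine step as a coarse step with identity transfer and
zero coarse objective.

\subsection{Sufficient decrease}\label{subsec:step}

\begin{proposition}[One estimate for both kinds of step]\label{prop:step}
Under Assumptions~\ref{ass:smooth}, \ref{ass:lip} and~\ref{ass:ret}, every
$\lambda_k$ generated by RMAR1 lies in $[\lambda_{\min},\lambda_{\max}]$, and
every successful iteration satisfies
\begin{equation}\label{eq:decrease}
    f^h(x_k^h)-f^h(x_{k+1}^h)\ge c\,\frac{\lambda_k}{\lambda_{\min}}\|g_k\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
For a coarse step, let $P=\pro$, $s=s_{k,\ast}^H$ and
$r(u)=\hat f_k^H(u)-\hat f_k^H(0)-\ip{\nabla\hat f_k^H(0)}{u}$. For a fine step,
let $P=\mathrm{Id}$, $s=s_k^h$ and $r=0$. Either way, $s_k^h=Ps$,
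$\|P^\ast g_k\|\ge\kappa_H\|g_k\|$, and
\begin{equation}\label{eq:form}
    \pred_k=-\ip{g_k}{Ps}-r(s)\ge\frac{\lambda_k}{2}\|s\|^2,\qquad
    \|P^\ast g_k+\nabla r(s)+\lambda_ks\|\le\CR\theta^H\|s\|.
\end{equation}
For a fine step, \eqref{eq:form} follows from $g_k=-\lambda_ks$. For a coarse
step, it follows from \eqref{eq:stop} and Assumption~\ref{ass:ret}, because
\[
    m_k^H(\Ret_{x_k^H}(u))=m_k^H(x_k^H)+\ip{g_k}{Pu}+r(u)+\frac{\lambda_k}{2}\|u\|^2
\]
and, by the chain rule, the gradient of the left-hand side at $u=s$ is
$\D\Ret_{x_k^H}(s)^\ast\grad m_k^H(x_{k,\ast}^H)$.

By Assumption~\ref{ass:lip}, $\|\nabla r(s)\|\le L_H\|s\|$, so the second part
of \eqref{eq:form} gives
\begin{equation}\label{eq:length}
    \kappa_H\|g_k\|\le\|P^\ast g_k\|\le(L_H+\lambda_k+\CR\theta^H)\|s\|.
\end{equation}
In particular, $s\ne0$ and $\pred_k>0$. The first part of \eqref{eq:form},
together with \eqref{eq:taylor}, gives
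\[
    (1-\rho_k)\,\pred_k
    =\bigl[\hat f_k^h(Ps)-\hat f_k^h(0)-\ip{g_k}{Ps}\bigr]-r(s)
    \le\frac M2\|s\|^2\le\frac{M}{\lambda_k}\,\pred_k .
\]
An unsuccessful iteration therefore has $\lambda_k<M/(1-\eta_1)$, and so
$\lambda_k<\lambda_{k+1}\le\lambda_{\max}$. A successful one with
$\lambda_k\ge\lambda_{\min}$ has $\lambda_{\min}\le\lambda_{k+1}\le\lambda_k$.
By induction, all $\lambda_k$ lie in $[\lambda_{\min},\lambda_{\max}]$. Now
\eqref{eq:length} yields $\|s\|\ge\kappa_H\|g_k\|/c_1$. A successful iteration
lowers $f^h$ by at least $\eta_1\pred_k\ge\eta_1\lambda_k\|s\|^2/2$, and
\eqref{eq:decrease} follows.
\end{proof}

\subsection{Worst-case complexity}\label{subsec:complexity}

\begin{theorem}[Worst-case complexity]\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:ret}, for every $\varepsilon>0$,
RMAR1 reaches an iterate with $\|\grad f^h(x_k^h)\|\le\varepsilon$ after at most
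\begin{equation}\label{eq:bound}
    \frac{f^h(x_0^h)-\flow}{c\,\varepsilon^2}
    \Bigl(1+\frac{|\log\gamma_2|}{\log\gamma_3}\Bigr)
    +\frac{1}{\log\gamma_3}\log\frac{\lambda_{\max}}{\lambda_0}
\end{equation}
iterations, successful or not.
\end{theorem}

\begin{proof}
Let $\Phi_k$ be the expression \eqref{eq:bound} with $(x_k^h,\lambda_k)$ in
place of $(x_0^h,\lambda_0)$, the constants $c$ and $\lambda_{\max}$ being kept
fixed. By Assumption~\ref{ass:low} and Proposition~\ref{prop:step},
$\Phi_k\ge0$. An unsuccessful iteration leaves the first term unchanged and
lowers the second by $1$. A successful iteration lowers the first term by at
least $1+|\log\gamma_2|/\log\gamma_3$, by \eqref{eq:decrease} and
$\|g_k\|>\varepsilon$. It raises the second by at most
$|\log\gamma_2|/\log\gamma_3$, since $\lambda_{k+1}\ge\gamma_2\lambda_k$. Hence,
if $N$ iterations are performed, $0\le\Phi_N\le\Phi_0-N$.
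\end{proof}

Theorem~\ref{thm:main} is \cite[Thm.~4.2]{PRS26} with the two corrections
discussed in Section~\ref{subsec:example}. The original is written with
$x_{k_1}^h$, where $k_1$ is the first successful iteration; this point equals
$x_0^h$, since all earlier steps are rejected.

The proof never evaluates $\nabla\hat f_k^h$ at the trial step: at the fine
level, it uses Assumption~\ref{ass:lip} only through \eqref{eq:taylor}. It also
remains valid if the term $2\CI^2L_h$ is deleted from $c_1$ and $2L_h$ is
replaced by $L_h$ in $M$.

\section{Discussion on the constants}\label{sec:constants}

This section is not needed for Theorem~\ref{thm:main}. We first justify the two
corrections, and then show that for common parameter values the bound can be
sharpened.

\subsection{Necessity of the two corrections}\label{subsec:example}

The formula printed in \cite[Thm.~4.2]{PRS26} differs from \eqref{eq:bound} in
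two places. First, it has $c$ in the numerator, although the proof given there
leads to $1/c$. Second, it has $\gamma_1$ instead of $\gamma_2$. This would be
justified if $\lambda_{k+1}\ge\gamma_1\lambda_k$ held at all successful
iterations, but that inequality can fail when $\rho_k\ge\eta_2$. Neither point
affects the order $\varepsilon^{-2}$.

To see that both changes are needed, take $\cM^h=\R^2$, $\cM^H=\R$,
$\Ret_x(u)=x+u$, $f^h(x)=\|x\|^2/2$ and $f^H(y)=y^2/2$. Restrict points and
tangent vectors by $(a,b)\mapsto b$. The assumptions hold with
$L_h=L_H=\CI=\CR=1$ and $\flow=0$. For an integer $n\ge1$, choose
\begin{gather*}
    x_0^h=(1,0),\qquad \varepsilon=\kappa_H=\eta_1=\lambda_{\min}=\tfrac12,\qquad
    \eta_2=\tfrac34,\qquad \theta^H=1,\qquad \lambda_0=8,\\
    \gamma_1=2^{-1/n},\qquad \gamma_2=\tfrac1{16},\qquad \gamma_3=2^{1/n}.
\end{gather*}
Then $M=2$, $\lambda_{\max}=\lambda_0$, $c_1=12$ and $c=1/4608$. The last term
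of \eqref{eq:bound} vanishes, and $(f^h(x_0^h)-\flow)/\varepsilon^2=2$.

On the first coordinate axis, the restricted gradient is zero and
\eqref{eq:test} fails. So all steps are fine steps, the iterates stay on this
axis, and a direct calculation gives $\rho_k=1-1/(2\lambda_k)$. Since
$\rho_0=15/16\ge\eta_2$, we get $x_1^h=(7/8,0)$ and $\lambda_1=1/2$. Iterations
$k=1,\dots,n$ have $\lambda_k=2^{(k-1)/n}/2<1$ and are unsuccessful. Iteration
$n+1$ has $\lambda_{n+1}=1$, is successful, and reaches the origin. The method
thus performs exactly $n+2$ iterations.

With $c$ in the numerator and $n=1$, the bound would be $4c<1$ with $\gamma_1$,
and $10c<1$ with $\gamma_2$. With $c$ in the denominator but $\gamma_1$
retained, it would be $4/c=18432$ for every $n$, which fails for $n>18430$.

\subsection{Global convergence and a second bound}\label{subsec:sum}

The proof of Theorem~\ref{thm:main} discards the factor
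$\lambda_k/\lambda_{\min}$ in \eqref{eq:decrease}. This factor grows
geometrically during a run of rejections, so the next accepted step can pay for
the whole run.

\begin{theorem}[Global convergence]\label{thm:sum}
Let Assumptions~\ref{ass:smooth}--\ref{ass:ret} hold, let $\varepsilon\ge0$, and
set $\mu\coloneqq\min\{1,\gamma_3-1\}$. Then, summing over all iterations
performed,
\[
    \sum_k\|g_k\|^2\le\frac{f^h(x_0^h)-\flow}{\mu\,c}.
\]
In particular, for $\varepsilon>0$ there are at most
$(f^h(x_0^h)-\flow)/(\mu c\,\varepsilon^2)$ iterations. For $\varepsilon=0$,
either the method stops at a critical point or $\|g_k\|\to0$.
\end{theorem}

\begin{proof}
The method cannot stop right after an unsuccessful iteration, because the
gradient has not changed. Since $\lambda_k\le\lambda_{\max}$, every run of
unsuccessful iterations is finite. The iterations therefore split into blocks,
each made of $j\ge0$ unsuccessful iterations followed by a successful one, say
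$k$. The gradient equals $g_k$ throughout the block, and Bernoulli's inequality
gives
\[
    \lambda_k/\lambda_{\min}\ge\gamma_3^{\,j}\ge1+j(\gamma_3-1)\ge\mu(1+j).
\]
By \eqref{eq:decrease}, the block lowers $f^h$ by at least
$\mu c\,(1+j)\|g_k\|^2$. Summing over the blocks proves the claim.
\end{proof}

If $\gamma_3\ge2$, then $\mu=1$, and the total number of iterations is at most
\[
    \frac{f^h(x_0^h)-\flow}{c\,\varepsilon^2}.
\]
The argument of \cite{PRS26} gives this quantity as a bound on the successful
iterations alone. In this range, which includes the value $\gamma_3=3$ used in
the experiments of \cite{PRS26}, the bound \eqref{eq:bound} therefore also holds
with $\gamma_1$ in place of $\gamma_2$.

\section{Conclusion and outlook}\label{sec:conclusion}

The complexity bound for RMAR1 rests on the relations \eqref{eq:form}, which
fine and coarse steps share, and on the fact that the bound drops by at least
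one per iteration. The inner solver enters only through \eqref{eq:stop}, so the
proof also covers the finest-level iterations when the coarse point is computed
recursively on further levels. Like the original theorem, it does not bound the
work done on those levels, which would call for assumptions on the inner
iterates.

\end{document}
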